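# Separation at extreme directions: lower bounds for the integral simplex with most violated primal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Integral Simplex Using Decomposition with primal cuts repeatedly solves a linear program over a cone and separates the extreme direction that it obtains. We show that, for general families of cuts, no choice of normalization weights and no management of the cut pool makes this loop polynomial. Suppose that an oracle returns a most violated cut, and that it is queried only at extreme rays of relaxations formed from previously returned cuts. Then every randomized algorithm needs $2^{q-3}$ calls in the worst case in dimension $q$, for cuts with $O(q^2)$-bit coefficients. The bound also applies to the standard cutting-plane method.

We then remove the black box, assuming that unique signature schemes exist. We construct set partitioning instances on which one primal clique cut proves optimality. No polynomial-time algorithm finds a proof by such cuts, except with negligible probability, even if it reads the whole instance and calls exact clique separation (with lexicographic tie-breaking) at extreme directions of clique relaxations. In both constructions, one call at a nonextreme direction suffices. The bounds concern the cutting loop and not branching.

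**Key Words:** Integral simplex, primal cutting planes, set partitioning, normalization, oracle complexity.

## 1 Introduction

The Set Partitioning Problem (SPP) asks for a cheapest partition of a finite set into members of a given list of subsets. Primal algorithms solve it by moving from one integer solution to a better one. In the Integral Simplex Using Decomposition (ISUD) [21], the next move is a basic optimal solution of the *complementary problem*, a linear program over a section of the cone of feasible directions.

That direction may lead to a fractional point. Rosat, Elhallaoui, Soumis and Lodi [18] showed that it can then be removed by a *primal cut*, that is, a valid inequality tight at the current solution. Their algorithm alternates between the complementary problem and exact separation procedures. They give no bound on the number of iterations that this loop needs.

One could hope for a polynomial bound, because the loop leaves much freedom. The normalization weights that define the section are arbitrary, and changing them changes the extreme direction obtained. Cuts may also be dropped and later recalled from a pool. Can these choices be made so that polynomially many separations always suffice?

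We answer negatively when the separation procedure returns a most violated cut, as the clique procedure of [18] does. The obstruction is that the procedure is only ever called at extreme directions.

Section 2 reviews earlier work and states the contribution. Section 3 defines the class of algorithms. Section 4 proves an unconditional lower bound in the oracle model. Section 5 transfers it, under a cryptographic assumption, to primal clique cuts on explicit instances. Section 6 concludes.

## 2 Literature review and contribution statement

### 2.1 Notations

We write SPP as
$$\min\{c^Tx \mid Ax=e,\ x\in\{0,1\}^n\},$$
where $A$ is a 0/1 matrix without zero columns and $e$ is the vector of ones. The cone of feasible directions of the linear relaxation at a solution $x^0$ is
$$\Gamma=\{d\mid Ad=0,\ d_j\ge0\text{ whenever }x^0_j=0\}.$$
A primal cut reads $a^Td\le0$ in terms of directions, and we identify it with $a$. For a set $S$ of cuts, $\Gamma(S)$ is the set of directions in $\Gamma$ that satisfy them. The norm $\|\cdot\|$ is Euclidean. For $j\ge0$ and $r\ge1$, let
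$$B(j,r)=\sum_{i=0}^{r-1}\binom ji .$$

### 2.2 Primal algorithms

Primal cutting planes go back to the all-integer algorithms of the 1960s [8, 20] and were revived by Letchford and Lodi [11]. Eisenbrand, Rinaldi and Ventura [6] proved that primal separation and optimization are polynomially equivalent over 0/1 polytopes. That result places no restriction on the points to be separated. The choice of normalization weights in ISUD is studied in [17], and their dynamic update in [19].

### 2.3 Convergence of cutting-plane methods

With a separation oracle that accepts arbitrary points, the ellipsoid method optimizes over a rational polyhedron in oracle-polynomial time [9]. See [4] for recent work in this model.

Less is known when only basic solutions are separated. Dadush et al. [3] note the absence of general quantitative guarantees for this loop. Kelley's method [10] has an exponential example [15, Section 3.3], but that example concerns one rule, which keeps every cut and never changes the objective. The rule matters: Chandrasekaran, Végh and Vempala [2] obtain a polynomial cutting-plane algorithm for perfect matchings by choosing carefully which cuts to add and retain. We know of no published lower bound for most violated cuts that covers all retention rules and all changes of objective or normalization.

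### 2.4 Contribution statement

Theorem 1 gives such a bound in the oracle model, for randomized algorithms with unlimited computing power. Hence the equivalence between separation and optimization fails when queries are restricted to basic solutions of relaxations formed from returned cuts. The bound remains superpolynomial if we only require that the number of known constraints tight at each query tend to infinity with the dimension.

Theorem 2 applies to the clique separation procedure of [18], with lexicographic tie-breaking. There the algorithm sees the instance and may also find cliques by its own means. The theorem assumes unique signatures, and some hardness assumption is unavoidable (Remark 3).

Several ingredients are borrowed. Lower bounds from hidden data are standard in oracle complexity [14]. We use the lifting of Voronoi diagrams to a paraboloid [5] and the encoding of computations as cliques [7]. Signatures were used to make queries useless in learning theory by Angluin and Kharitonov [1]. The new elements are the nested family of Section 4.1, the counting argument of Section 4.3, and their realization inside SPP.

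## 3 The cutting loop

### 3.1 The relaxed augmentation problem

Let $\mathcal K$ be a finite family of primal cuts. The loop is finished when it has solved the following problem.

> **rAUG** Find $d\in\Gamma(\mathcal K)$ with $c^Td<0$, or a set $S\subseteq\mathcal K$ such that $c^Td\ge0$ on $\Gamma(S)$.

In the second case, $S$ proves that $x^0$ is optimal. The family is accessed through the following oracle.

> **MV-SEP** Given $d\in\Gamma$, return a cut $a\in\mathcal K$ that maximizes $a^Td$ if the maximum is positive, with ties broken lexicographically. Otherwise, report that $d\in\Gamma(\mathcal K)$.

### 3.2 Algorithmic framework

**Algorithm 1: Generic cutting loop**

1. Set `Pool` $\leftarrow\emptyset$.
2. Choose any $S\subseteq$ `Pool` and any extreme ray $d$ of $\Gamma(S)$.
3. Call **MV-SEP** at $d$, and add the returned cut, if any, to `Pool`.
4. Stop with an answer, or go to Step 2.

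The choices may be random and may depend on the whole history.

**Observation 1.** For any weights $w$ positive on $\Gamma(S)\setminus\{0\}$, a basic feasible solution of the complementary problem
$$\min\{c^Td\mid d\in\Gamma(S),\ w^Td=1\}$$
is an extreme ray of $\Gamma(S)$. Fixing variables to zero, or bounding the incompatibility degree as in [18], selects a face of this cone and creates no new extreme ray. Algorithm 1 therefore covers all these choices, as well as arbitrary changes of objective.

Until Section 5 we take $\Gamma=\mathbb R^q_+$ and $c=-e$. Up to a linear change of coordinates, this case occurs in SPP. Take $q$ disjoint triples of rows. Give each triple one column of cost 4 that covers it, and three columns of cost 2 that cover its pairs. The only solution uses the $q$ columns of cost 4, so every homogeneous inequality in $d$ is a primal cut.

**Definition 1.** A query $y\in\mathbb R^q_+\setminus\{0\}$ is *$s$-anchored* if at least $s$ constraints are tight at $y$, among the nonnegativity constraints and the distinct cuts returned earlier.

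The queries of Algorithm 1 are $(q-1)$-anchored. If each relaxation may also contain $r$ arbitrary homogeneous inequalities, valid or not, the queries are still $(q-1-r)$-anchored.

## 4 An exponential lower bound

The cuts will form $k$ classes, which approximate $k$ nested paraboloids on increasingly coarse grids. The oracle reveals a class only to queries that have nearly passed the previous one. To pass a class, an anchored query needs two of its cuts. These must be found at two different places, and the previous classes must be passed at each of them.

### 4.1 A family of nested cuts

Fix positive integers $\nu,k,\lambda$, and let $q=\nu+2$. We scale all queries to lie in the simplex
$$\Sigma=\{y=(y_0,\dots,y_{\nu+1})\ge0\mid e^Ty=1\}.$$
An affine function on $\Sigma$ is identified with the vector $a$ of its values at the vertices, so that it equals $a^Ty$.

We use the affine coordinates
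$$u_i=(2\nu+1)y_i-1\quad(1\le i\le\nu),\qquad h=1-(2\nu+1)y_{\nu+1}.$$
Then $u\in[-1,2\nu]^\nu$, $h\le1$, and $(2\nu+1)y_0=\nu+h-\sum_iu_i$. The *depth* of $y$ is
$$\delta(y)=h-\|u\|^2 .$$
The *distance* between $y$ and $y'$ will always mean $\|u-u'\|$. Let $y^\circ\in\Sigma$ be the point with $u=0$ and $h=1$. Its depth is 1.

**Observation 2.** If $\delta(y)>0$, then $\|u\|<1$ and $h>0$, so $y_0,\dots,y_\nu$ are positive. At most one nonnegativity constraint is then tight at $y$.

Let $M$ be the least power of two with $M\ge256\,\nu\,2^{k+\lambda}$. For $1\le j\le k$, define
$$\rho_j=M^{j-k-1},\qquad t_j=\nu\rho_j^2,\qquad V_j=\rho_j\mathbb Z^\nu\cap[-1,2\nu]^\nu .$$
Each *site* $v\in V_j$ has a *label* $\sigma(j,v)\in\{0,\dots,2^\lambda-1\}$. Put
$$g_{j,v}(y)=2t_j+2^{-\lambda}\sigma(j,v)\rho_j^2-\delta(y)-\|u-v\|^2,\qquad f_{j,v}=2^\lambda\rho_j^{-4}g_{j,v}.\tag{1}$$
These functions are affine, because $\delta(y)+\|u-v\|^2=h-2v^Tu+\|v\|^2$.

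The family $\mathcal K$ consists of the cuts $f_{j,v}$, said to be of *class* $j$, and of the *final cut* $e$, which has value 1 on $\Sigma$. At the vertices of $\Sigma$, the coordinates $u_i$ and $h$ are integers of absolute value at most $2\nu$. All cuts are therefore integer vectors, with entries of $O(k(k+\lambda+\log\nu))$ bits.

**Lemma 1.** *Let $y\in\Sigma$ and $1\le j\le k$.*

1. *If $g_{j,v}(y)\ge0$, then $\delta(y)+\|u-v\|^2\le3t_j$.*
2. *Every site $v$ that maximizes $g_{j,v}(y)$ satisfies $\|u-v\|_\infty<\rho_j$.*
3. *If $\delta(y)\le t_j$, then some cut of class $j$ has a strictly larger value at $y$ than the final cut and than all cuts of higher classes.*

**Proof.** The label term in (1) lies in $[0,\rho_j^2)$, and $\rho_j^2\le t_j$. This gives the first statement.

If $|u_i-v_i|\ge\rho_j$, move $v_i$ by $\rho_j$ towards $u_i$. The result is a site, and $\|u-v\|^2$ decreases by at least $\rho_j^2$. The label term changes by less than $\rho_j^2$, so $v$ was not a maximizer.

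For the third statement, let $\eta=t_j-\delta(y)\ge0$. A nearest site satisfies $\|u-v\|^2\le t_j/4$, so
$$2^{-\lambda}f_{j,v}(y)\ge\tfrac34\nu\rho_j^{-2}+\eta\rho_j^{-4}>1 .$$
For $i>j$, every site $v'\in V_i$ satisfies $2^{-\lambda}f_{i,v'}(y)\le3\nu\rho_i^{-2}+\eta\rho_i^{-4}$. This is smaller, since $\rho_i\ge M\rho_j$. □

As $3t_k<1$, the point $y^\circ$ satisfies every cut except the final one.

**Definition 2.** For $1\le j\le k$, a point $y$ is *$j$-deep* if $\delta(y)>t_j$. Every point is *0-deep*. A query $y$ *consults* the label $\sigma(j,v)$ if it is $(j-1)$-deep and $\|u-v\|_\infty<\rho_j$.

Lemma 1 has the following immediate consequence.

**Corollary 1.** *A cut of class $j$ is returned only at a $(j-1)$-deep query, and the final cut only at a $k$-deep query. The answer to a query is determined by the labels that it consults, of which there are at most $k2^\nu$.*

### 4.2 Fresh queries

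A *run* is a finite sequence of queries with their answers. Let
$$D_j=4\sqrt{t_j}=4\sqrt\nu\,\rho_j,\qquad \varepsilon_j=\frac{2^{-\lambda}\rho_j}{16\sqrt\nu}.$$
A site $v\in V_j$ is *near* $y$ if $\|u-v\|_\infty<2\rho_j$. At most $4^\nu$ sites of $V_j$ are near a given point.

**Definition 3.** A query $y$ is *$j$-fresh* if it is $(j-1)$-deep and no earlier $(j-1)$-deep query lies within distance $D_j$ of it. It is *$j$-ambiguous* if two distinct sites $v,v'\in V_j$ near $y$ satisfy
$$|g_{j,v}(y)-g_{j,v'}(y)|<2^{-\lambda-1}\rho_j^2.\tag{2}$$
A run is *lucky* if, for some $j$, one of its queries is both $j$-fresh and $j$-ambiguous.

**Lemma 2.** *Let $y$ be a query.*

1. *If $y$ is $j$-fresh, no earlier query has consulted the label of a site of $V_j$ near $y$.*
2. *Given $y$, $v$, $v'$ and $\sigma(j,v')$, at most one value of $\sigma(j,v)$ satisfies (2).*
3. *If $y$ is not $j$-ambiguous, one and the same site uniquely maximizes $g_{j,\cdot}$ at all points within distance $\varepsilon_j$ of $y$.*

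**Proof.** An earlier query that consults such a label is $(j-1)$-deep and lies within distance $3\sqrt\nu\rho_j<D_j$ of $y$. This proves the first statement. The second holds because consecutive labels change $g_{j,v}$ by $2^{-\lambda}\rho_j^2$.

For the third, suppose that $v$ is a maximizer at $y$, and that $v'\ne v$ is a maximizer at a point $y'$ within distance $\varepsilon_j$ of $y$. By Lemma 1(2), both sites are near $y$ and $\|v-v'\|<3\sqrt\nu\rho_j$. The difference $g_{j,v}-g_{j,v'}$ is an affine function of $u$ alone, with gradient $2(v-v')$. It is nonnegative at $y$ and nonpositive at $y'$. Its value at $y$ is thus at most
$$6\sqrt\nu\rho_j\varepsilon_j<2^{-\lambda-1}\rho_j^2,$$
so $y$ is $j$-ambiguous. □

### 4.3 Counting the queries

The next statement is deterministic. It holds for all labels and all ways of breaking ties.

**Proposition 1.** *Let $s\ge2$. A run that is not lucky, and consists of fewer than $B(k,s-1)$ queries that are all $s$-anchored, contains no $k$-deep query.*

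**Proof.** The run has fewer than $2^k$ queries. Let $R_0=0$, and let $R_j=2^{k+1}D_j$ for $j\ge1$. The choice of $M$ gives
$$2^kD_j+R_{j-1}\le R_j,\qquad 2R_{j-1}\le\varepsilon_j\le\sqrt{t_j}.\tag{3}$$

For $1\le j\le k$ and $r\ge1$, say that a query $y$ has *type* $(j,r)$ if it is $j$-deep and the following holds:

> Every query $y'$ of positive depth, not later than $y$ and within distance $R_j$ of $y$, is tight for at least $r$ cuts of class at most $j$ returned before $y'$.

The final cut is never tight. By Observation 2, a $k$-deep query would therefore have type $(k,s-1)$. It suffices to prove the following claim.

*Claim: at least $B(j,r)$ queries lie within distance $R_j$ of a query of type $(j,r)$.*

We use induction on $j$. For $r=1$, the query itself suffices. Let $y$ have type $(j,r)$ with $r\ge2$.

*Step 1: a cluster of queries.* Join two $(j-1)$-deep queries of the run when their distance is at most $D_j$. Let $C$ be the connected component of $y$. Every member of $C$ lies within distance $2^kD_j$ of $y$. The component has the following property.

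> (∗) Let $y'$ be a query of positive depth within distance $R_{j-1}$ of a member of $C$. If a cut of class $j$ is tight at $y'$ and was returned at a query $y''$, then $y''\in C$.

Indeed, let $v$ be the site of that cut. Lemma 1 gives $\|u'-v\|\le\sqrt{3t_j}$ and $\|u''-v\|\le\sqrt{t_j}$. So $y''$ lies within distance
$$(1+\sqrt3)\sqrt{t_j}+R_{j-1}\le D_j$$
of a member of $C$. It is $(j-1)$-deep by Corollary 1, and hence belongs to $C$.

*Step 2: two distant queries.* We have $\delta(y)>t_j>3t_i$ for all $i<j$. By Lemma 1(1), no cut of a class below $j$ is tight at $y$. So at least two cuts of class $j$ are tight at $y$ and were returned before $y$. By (∗), they were returned at members of $C$.

Let $y^a$ be the earliest member of $C$. It is $j$-fresh, so it is not $j$-ambiguous. Let $v$ be the unique maximizer of $g_{j,\cdot}(y^a)$. Let $y^b$ be the earliest member of $C$ at which a cut of class $j$ other than $f_{j,v}$ is returned. This query exists and precedes $y$. By Lemma 2(3) and (3), the distance between $y^a$ and $y^b$ exceeds $\varepsilon_j\ge2R_{j-1}$.

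If $j=1$, these two queries prove the claim, since $B(1,r)=2$.

*Step 3: their types.* Let $j\ge2$. Both $y^a$ and $y^b$ are $(j-1)$-deep.

Consider a query $y'$ of positive depth, not later than $y^a$ and within distance $R_{j-1}$ of $y^a$. By (3), it lies within distance $R_j$ of $y$. So it is tight for at least $r$ earlier cuts of class at most $j$. None of them has class $j$, by (∗) and the choice of $y^a$. Hence $y^a$ has type $(j-1,r)$.

The same argument applies to $y^b$, except that one cut of class $j$, namely $f_{j,v}$, may now be among the tight cuts. Hence $y^b$ has type $(j-1,r-1)$.

The balls of radius $R_{j-1}$ around $y^a$ and $y^b$ are disjoint, and both lie in the ball of radius $R_j$ around $y$. By induction, together they contain at least
$$B(j-1,r)+B(j-1,r-1)=B(j,r)$$
queries. □

### 4.4 The lower bound

**Theorem 1.** *Let $q\ge4$, $\Gamma=\mathbb R^q_+$ and $c=-e$. There is a random finite family $\mathcal K\subset\mathbb Z^q$, containing $e$ and with entries of $O(q^2)$ bits, that has the following properties. Write $\mathcal K'=\mathcal K\setminus\{e\}$.*

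1. *The cone $\Gamma(\mathcal K)$ is $\{0\}$, whereas $\Gamma(\mathcal K')$ contains the fixed improving direction $y^\circ$. One call to **MV-SEP** at $y^\circ$ solves **rAUG** for either family.*
2. *Let $2\le s\le q-1$. Consider a randomized algorithm that accesses the family only through **MV-SEP**, and makes fewer than $B(q-3,s-1)$ queries, all $s$-anchored. With probability at least $1-2^{-q}$, its runs on $\mathcal K$ and $\mathcal K'$ coincide, and every query is answered by a cut of $\mathcal K'$.*

*In particular, every implementation of Algorithm 1 that solves **rAUG** with probability at least $2/3$ on all families with such entries makes at least $2^{q-3}$ calls in the worst case.*

**Proof.** Take $\nu=q-2$, $k=q-3$ and $\lambda=7q$, with independent uniform labels. The size of the entries and the first property follow from Section 4.1.

Fix the random bits of the algorithm, run it on $\mathcal K$, and reveal each label when it is first consulted. By Corollary 1, the labels revealed so far determine the next query, and whether it is $j$-fresh. If it is $j$-fresh, the labels of the sites of $V_j$ near it are still independent and uniform, by Lemma 2(1). By Lemma 2(2), it is then $j$-ambiguous with probability at most $16^\nu2^{-\lambda}$. The run is therefore lucky with probability at most
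$$2^k\,k\,16^\nu\,2^{-\lambda}\le2^{-q}.$$

If the run is not lucky, Proposition 1 shows that no query is $k$-deep. By Lemma 1(3), every answer then lies in $\mathcal K'$ and is the same for both families. This proves the second property.

The correct answers to **rAUG** differ for $\mathcal K$ and $\mathcal K'$. Such an algorithm thus has average success probability at most $\frac12+2^{-q}<\frac23$ over the two families. Finally, $B(q-3,q-2)=2^{q-3}$. □

**Remark 1.** Read on $\Sigma$, Theorem 1 concerns the ordinary cutting-plane method for a polytope of dimension at most $q-1$, with any rule for dropping cuts and any sequence of objectives. By duality, it also concerns column generation that prices out a column of most negative reduced cost at basic dual solutions.

**Remark 2.** The number $B(q-3,s-1)$ is superpolynomial whenever $s\to\infty$. In contrast, 1-anchored queries suffice to solve **rAUG** in oracle-polynomial time when $\Gamma=\mathbb R^q_+$ and $c=-e$.

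To separate a point $y\in\Sigma$ for the ellipsoid method, start at a vertex of $\Sigma$. While the returned cut is satisfied by $y$, move towards $y$ until that cut is tight, and query again. This ends with a cut violated by $y$ or with a feasible direction. It is the discrete Newton method [16]. Successive violations $F,F'$ and absolute slopes $p,p'$ satisfy $F'/F+p'/p\le1$, so $F'p'\le Fp/4$. These numbers have polynomial encoding length, so the number of steps is polynomial.

## 5 Primal clique inequalities

In the *conflict graph* of $A$, two columns are adjacent when they share a row. A clique $W$ gives the inequality $\sum_{i\in W}x_i\le1$, which is primal when $W$ contains a column of $x^0$.

Given a feasible direction, let $x^\star$ be the point reached by a maximal step. For each column $l$ of $x^0$ that decreases, the procedure `CL_PSEP` of [18] finds a clique of maximum $x^\star$-weight that contains $l$ and lies in the support of the direction. It returns the clique if this weight exceeds 1. We assume that ties are broken lexicographically.

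**Definition 4.** An algorithm is *admissible* if each of its calls to `CL_PSEP` consists of a list $S$ of primal clique inequalities and an extreme ray of $\Gamma(S)$. It receives the whole instance, may be randomized, and may obtain the cliques of $S$ in any way. The work done inside `CL_PSEP` is not charged to it. A *proof* is a list $S$ of primal clique inequalities such that $c^Td\ge0$ on $\Gamma(S)$.

### 5.1 Unique signatures

The labels must now be determined by a short instance and yet be hard to compute from it. A probability is *negligible* if it is $\kappa^{-\omega(1)}$, where $\kappa$ is the security parameter.

**Assumption U.** There are a randomized polynomial-time generator of key pairs $(pk,sk)$ from $1^\kappa$, and deterministic polynomial-time algorithms Sign and Ver, with two properties.

- For every generated pair and every binary string $\mu$, $\mathrm{Sign}(sk,\mu)$ is the only string of $\lambda$ bits accepted by $\mathrm{Ver}(pk,\mu,\cdot)$. Here $\kappa\le\lambda=\lambda(\kappa)\le\kappa^{O(1)}$.
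- A randomized polynomial-time *forger*, given $pk$ and adaptive access to Sign, outputs the signature of a message that it has not submitted only with negligible probability.

The *subexponential* version requires, for some $\alpha\in(0,1)$ and all large $\kappa$, that forgers running in time $2^{\kappa^\alpha}$ succeed with probability at most $2^{-\kappa^\alpha}$.

Unique signatures have been constructed under assumptions of RSA type [13] and of Diffie–Hellman type [12]. Long messages are handled by collision-resistant hashing.

### 5.2 The instances

Fix $\nu$, $k$ and a key pair. The *messages* are fixed-length encodings of the pairs $(j,v)$ and of one extra symbol $\star$. We take the family $\mathcal K$ of Section 4.1 in which $\sigma(j,v)$ is the signature of $(j,v)$. The message $\star$ stands for the final cut.

**Proposition 2.** *From $pk$, one can construct in time polynomial in $\kappa,\nu,k$ an SPP instance with at least $\kappa$ columns and with 0/1 costs, together with a solution $x^0$, such that:*

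1. *The cone $\Gamma$ is linearly isomorphic to $\mathbb R_+^q$, and all its nonzero directions are improving.*
2. *Each message has one associated primal clique, called* full*, whose inequality is equivalent on $\Gamma$ to the corresponding cut of $\mathcal K$. The full clique and the signed message can be computed from each other in polynomial time.*
3. *All other primal clique inequalities hold on $\Gamma$.*
4. *At every $y\in\Sigma$, `CL_PSEP` returns the full clique of a most violated cut of $\mathcal K$.*

**Proof.** *A graph.* Build a Boolean circuit of fan-in at most two, with input $(\mu,\sigma)$. Its acceptance gate checks that $\mu$ is a message and that $\sigma$ is its signature. Its output gates, all distinct, give the entries of the corresponding cut $a$ in two's complement, with $\varphi+1$ digits each. Count the input bits as gates, and add constant gates so that the number $G$ of gates is a power of two with $G\ge4$.

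The graph $H$ has a vertex for each gate and each assignment to that gate and its predecessors that respects the gate. The acceptance gate must have value 1. Two vertices are adjacent if they belong to different gates and their assignments agree wherever both are defined.

A clique has at most one vertex per gate. The cliques of size $G$ are exactly the accepting computations. By uniqueness of signatures, there is one for each message.

*Weights.* Suppose that a vertex $\xi$ belongs to the output gate for digit $b$ of $a_i$ and gives it value 1. Then put
$$\omega_\xi(y)=\frac{1+2^{-\varphi-2}\beta_b\,y_i}{G},\qquad \beta_b=2^b\ \ (0\le b<\varphi),\quad\beta_\varphi=-2^\varphi .$$
All other vertices have weight $1/G$. On $\Sigma$, all weights lie in $(0,\frac12)$. The clique of size $G$ that corresponds to $a$ has weight
$$1+2^{-\varphi-2}a^Ty/G.\tag{4}$$
Every smaller clique has weight at most $(G-1+\frac14)/G<1$.

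*Equations.* At the vertices of $\Sigma$, the weights are dyadic numbers with at most $L=\varphi+2+\log_2G$ binary places. Hence, on $\Sigma$,
$$\omega_\xi(y)=\sum_{(i,b)\in J_\xi}2^{-b}y_i$$
for some set $J_\xi$ of pairs with $1\le b\le L$. Consider the following system in nonnegative variables:
$$\sum_iy_{i,0}=1,$$
$$y_{i,b}+\bar y_{i,b}=1,\qquad y_{i,b+1}+y_{i,b+1}+\bar y_{i,b}=1\qquad(\text{all } i,\ 0\le b<L),$$
$$\sum_{(i,b)\in J_\xi}y_{i,b}+\bar z_\xi=1,\qquad z_\xi+\bar z_\xi=1\qquad(\text{all }\xi).$$
Each $y\in\Sigma$ extends to a unique solution with $y_{i,0}=y_i$. In it, all variables lie in $[0,1]$ and $z_\xi=\omega_\xi(y)$.

Replace each occurrence of a variable $\theta$ in this system by its own new variable $\theta''$. Link the two by a further new variable $\theta'$ and the rows
$$\theta+\theta'=1,\qquad\theta'+\theta''=1.$$
For each edge $\xi\xi'$ of $H$, add a row $z_\xi+z_{\xi'}+\zeta_{\xi\xi'}=1$ with a new slack variable. The result is a set partitioning system. Its nonnegative solutions are the points $x(y)$, $y\in\Sigma$, for an injective affine map $x(\cdot)$.

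Give these columns cost 0. Add a column $0$ of cost 1 that covers every row, and let $x^0$ use that column alone. The nonzero feasible directions are the positive multiples of the vectors $(-1,x(y))$. Each of these vectors has cost $-1$ and leads to $x^\star=(0,x(y))$. This proves the first statement.

*Cliques.* A primal clique has the form $W\cup\{0\}$, where $W$ is a clique of the other columns. We claim that $W$ lies in one row or consists of the columns $z_\xi$ of a clique of $H$. This is clear if $|W|\le2$, so let $|W|\ge3$ and ignore column 0.

- A column $\theta'$ has just two neighbors, which are not adjacent. So it is not in $W$.
- If $W$ contains a column $\theta''$, then $W$ lies in the equation where $\theta''$ replaced $\theta$.
- If $W$ contains a slack column, then $W$ lies in the only row of that column.
- The remaining columns are adjacent only along the edges of $H$.

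This proves the claim. Call $W\cup\{0\}$ full when $W$ comes from a clique of size $G$ in $H$. All other primal cliques have weight at most 1 at every $x^\star$. Together with (4), this gives the second and third statements.

All columns $z_\xi$ lie in the support of every nonzero direction, and the full clique of $\star$ always has weight above 1. The last statement now follows from (4). □

Primal odd-cycle cuts are of no help on these instances. Since $x^0$ has one column, an odd cycle tight at $x^0$ is a triangle through column 0, and its inequality is implied by a row.

### 5.3 The lower bound

**Proposition 3.** *Suppose that an admissible algorithm runs in time $\tau<B(k,\nu)$ on these instances and outputs a proof with probability $\pi$, over the keys and its own random bits. Then some forger, running in time polynomial in $\tau,2^\nu,k,\kappa$, succeeds with probability at least $\pi/(2\tau k16^\nu)$.*

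**Proof.** Consider two events in a run.

- **E1:** The algorithm lists, in a call or in its output, a full clique that has not been returned to it.
- **E2:** It makes a query that is $j$-fresh and $j$-ambiguous for some $j$.

The calls made before either event occurs are $(\nu+1)$-anchored, by Proposition 2, and they form a run that is not lucky. By Proposition 1, none of them is $k$-deep. Their answers can therefore be computed from the consulted labels, and the full clique of $\star$ is not among these answers.

Every proof contains that clique, because $y^\circ$ satisfies all other primal clique inequalities. So a successful run contains E1 or E2, and one of the two occurs first with probability at least $\pi/2$. In each case, the forger builds the instance from $pk$ and simulates the algorithm.

*Case E1.* At most $N=\tau k2^\nu$ labels are consulted. The forger draws $i$ uniformly from $\{0,\dots,N\}$. It requests the signatures of all consulted messages except the $i$-th distinct one, whose cut it ignores when answering calls. If $i=0$, it withholds nothing.

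Let $\mu$ be the message of the clique in E1. With probability $1/(N+1)$, the index $i$ is the rank of $\mu$ among the consulted messages, or is 0 if $\mu$ was not consulted before the event. The clique of $\mu$ had not been returned, so ignoring it changes no earlier answer. The simulation is then exact up to E1. The forger outputs the signed message of the first listed full clique whose message it has not requested. Finally, $N+1\le\tau k16^\nu$.

*Case E2.* The forger guesses the index of the call and the class $j$, and simulates the earlier calls by requesting the consulted labels. It then guesses two sites $v,v'$ near the query that satisfy (2). All guesses are correct with probability at least $1/(\tau k16^\nu)$.

It requests $\sigma(j,v')$ and computes, by rounding, the only value of $\sigma(j,v)$ that satisfies (2). By Lemma 2(1), the message $(j,v)$ has not been requested, so this is a forgery. □

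**Theorem 2.** *Under Assumption U, one can sample in polynomial time SPP instances with $n$ columns, $\kappa\le n\le\kappa^{O(1)}$, and with 0/1 costs, together with a solution $x^0$, such that:*

1. *One call to `CL_PSEP`, at an explicit feasible direction, returns a cut that proves $x^0$ optimal.*
2. *Every polynomial-time admissible algorithm outputs a proof only with negligible probability.*

*Under the subexponential version, the instances can be chosen so that, for some $\varepsilon>0$, the second statement holds for all admissible algorithms running in time $2^{n^\varepsilon}$.*

**Proof.** At $y^\circ$, only the full clique of $\star$ is violated, and its inequality reduces $\Gamma$ to $\{0\}$. This gives the first statement.

For the second, take $k=\kappa$ and $\nu=\lceil\log_2\kappa\rceil$. Then $B(k,\nu)\ge\binom{\kappa}{\nu-1}$ is superpolynomial in $\kappa$, while $16^\nu$ is polynomial. By Proposition 3, a nonnegligible success probability would contradict Assumption U.

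In the subexponential case, take $k=\lceil\kappa^{\alpha/2}\rceil$ and $\nu=k+1$, so that $B(k,\nu)=2^k$. For $\tau<2^k$, the forger runs in time $2^{O(k)}$ and succeeds with probability at least $\pi2^{-O(k)}$. Hence $\pi\le2^{O(k)-\kappa^\alpha}$, which is negligible. As $n$ is polynomial in $\kappa$, we have $n^\varepsilon<k$ for some $\varepsilon>0$ and all large $\kappa$. □

**Remark 3.** If NP were contained in BPP, an admissible algorithm could find the full clique of $\star$ in randomized polynomial time without any call. The conclusion of Theorem 2 therefore implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Remark 4.** Theorem 1 uses cuts of very different scales. In Theorem 2, all violated clique inequalities have 0/1 coefficients and exactly $G+1$ nonzero entries. The most violated cut is then also the deepest one in the Euclidean sense.

## 6 Conclusions

For general families of cuts given by a most violated cut oracle, no rule for the normalization weights and the cut pool gives the cutting loop of ISUD a polynomial bound. If unique signatures exist, the same holds for polynomial-time rules and exact primal clique separation on explicit set partitioning instances. A general oracle-polynomial method must sometimes query points at which only boundedly many known constraints are tight.

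The results have two limits. First, they concern the work needed to solve the relaxation defined by the cuts. The instances of Section 5 are easy as integer programs, since the variables $z_\xi$ are fractional at every $x^\star$. Second, they do not cover methods that separate interior points or averages of directions, or that freely aggregate cuts.

Two questions remain. Can a similar bound hold for a family with polynomial-time separation, such as primal odd cycles? And can it hold when the oracle returns only facets of a 0/1 polytope?
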